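# Optimal enclosures for clustered eigenvalues with applications to graph inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely one eigenvalue can be located from noisy data when it lies in a large cluster of nearly repeated eigenvalues. For a symmetric matrix in Gaussian noise, the answer is an explicit interval determined by the neighboring eigenvalues. We construct confidence intervals that attain it, prove matching lower bounds, and transfer both to random graphs of growing rank. At noise level $\sigma$, the minimax error for the $k$th of $d$ signal eigenvalues is asymptotic to $\frac12\sigma(k^{1/3}+(d-k)^{1/3})^{3/2}$. The lower bounds rest on a variance inequality for spectral statistics, which also extends the contiguity of subcritical spiked matrices to arbitrary backgrounds.

## 1. Introduction

### 1.1. Overview

The eigenvalues of an edge probability matrix $P$ measure the strength of the community structure in a random graph, and they are usually estimated by those of the adjacency matrix $A$. Cape, Tang and Priebe [7] adapted the Kato–Temple inequality to bound the error for the $k$th of $d$ signal eigenvalues by $c_{k,d}\log^\delta n$. Their bound allows repeated eigenvalues, at the price of a constant that grows with the size of the cluster.

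We ask how much of this price is unavoidable. *Inside a large cluster, what is the shortest interval that any procedure can certify to contain the $k$th eigenvalue?*

The answer is governed by a simple rule. For signal eigenvalues $\lambda_j$ and Gaussian noise of entrywise variance $\sigma^2$, an eigenvalue can move without being reliably detected through the region where

$$\sigma^2\sum_j (x-\lambda_j)^{-2}>1,$$

the sum running over the bulk of the cluster. It cannot cross a point where the reverse inequality holds, and it cannot overtake a positive fraction of the cluster. These restrictions define a *resolution interval*, which we show to be the optimal enclosure. The result describes individual spectra, and the minimax constant follows by maximizing over them.

### 1.2. Signal eigenvalues and spiked models

Perturbation bounds [7, 15] and fixed-rank limit theorems [1] describe the sample eigenvalues, but not what other statistics can achieve. The closest work on optimality is by Thépaut and Verzelen [20]. They find minimax rates, without sharp constants, for the largest singular value and for the singular value sequence as a whole.

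A subcritical rank-one spike is contiguous to pure noise [14, 17]. Chen and Li [10] recently compared planted spectra with a null spectrum by coupling Dyson Brownian motions. In these works one hypothesis contains no signal. We must compare two signals of full rank, and we know of no earlier contiguity theorem for general backgrounds.

The region displayed above is due to Biane [5]. Capitaine, Donati-Martin, Féral and Février [8] showed that it governs outliers and exact separation, and the closing of a gap between two groups of eigenvalues goes back to [6]. Our upper bound uses these ideas.

Our lower bound is a Bhattacharyya-type inequality [4] built from signed cycles, which are familiar from block model testing [3]. Divided differences are known to describe derivatives of spectral functions [19]. The new step is to combine these with Newton interpolation at randomly chosen eigenvalues.

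### 1.3. Organization

Section 2 defines the resolution interval and the enclosures. Section 3 gives the results and two examples. Section 4 treats change-point detection, and Section 5 contains the proofs.

## 2. Setup and notation

Eigenvalues $\lambda(M)=(\lambda_i(M))$ are listed in increasing order, as in [7]. We write $\|\cdot\|$ for the spectral norm and $D_\theta$ for $\operatorname{diag}(\theta)$. All limits are as $d\to\infty$, and $k$ and $\theta$ may depend on $d$.

Let $W$ be a symmetric $d\times d$ matrix with independent entries $W_{ij}\sim N(0,(1+\delta_{ij})/d)$ for $i\le j$. Let $Q_\theta$ be the law of $\lambda(D_\theta+W)$, and $m(\theta)$ its mean. Weyl's inequality shows that $m$ is coordinatewise monotone and that $\|m(\theta)-\theta\|_\infty\le2$ for ordered $\theta$. Gaussian concentration gives

$$\mathbb P\big[\|\lambda(D_\theta+W)-m(\theta)\|_\infty>s\big]\le 2d\,e^{-ds^2/4}.\tag{2.1}$$

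If $U$ is an independent Haar orthogonal matrix, the law of $UD_\theta U^\top+W$ is rotation invariant. Observing this matrix is therefore equivalent to observing a draw from $Q_\theta$.

**Definition 2.1.** An ordered $\theta\in\mathbb R^d$ has *profile* $(\mu_-,\mu_+)$ at $k$ if, vaguely,

$$\frac1d\sum_{i<k}\delta_{\theta_i-\theta_k}\to\mu_-,\qquad \frac1d\sum_{i>k}\delta_{\theta_i-\theta_k}\to\mu_+.$$

Put $\mu=\mu_-+\mu_+$ and $h(u)=\int(u-y)^{-2}\,d\mu(y)\in[0,\infty]$. The *resolution interval* $J$ consists of $0$ together with

- all $x>0$ such that $\mu_+([0,x))=0$ and $h\ge1$ on $(0,x)$;
- all $x<0$ such that $\mu_-((x,0])=0$ and $h\ge1$ on $(x,0)$.

Every sequence has a subsequence with a profile. If $k/d\to w$, then

$$|J|\le\gamma(w):=\big(w^{1/3}+(1-w)^{1/3}\big)^{3/2}.\tag{2.2}$$

Indeed, suppose $0\in[x_-,x_+]\subset J$. Every nonzero $u\in(x_-,x_+)$ satisfies
$$1\le h(u)\le w(u-x_-)^{-2}+(1-w)(x_+-u)^{-2},$$
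and the right side has infimum $\gamma(w)^2/(x_+-x_-)^2$.

**Definition 2.2.** The sequence $\theta$ is *regular* at $k$ if the following hold for each interior point $x$ of $J$:

- $h>1$ on the closed segment joining $0$ and $x$;
- $\#\{i>k:\theta_i<\theta_k+x\}+\#\{i<k:\theta_i>\theta_k+x\}$ stays bounded.

An *enclosure* is an interval computed from the data, possibly with randomization. It is *valid* if it contains its target with probability tending to one, uniformly over the model.

Set $\delta=d^{-1/4}$. For $y\in\mathbb R^d$, define $\hat J_k(y)$ as the convex hull of

$$\{\theta_k:\ \theta\text{ ordered},\ \|m(\theta)-y\|_\infty\le\delta\},\tag{2.3}$$

or as $\{y_k\}$ if this set is empty.

We use the following special case of a known result.

**Theorem 2.3** ([2], Theorem 2.1). *For $t\in[0,1]$, write $X=D_\theta+\sqrt t\,W=D_\theta+\sum_s\xi_sA_s$ with independent standard normal $\xi_s$. Let*
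$$X_{\rm free}=D_\theta\otimes1+\sum_sA_s\otimes(\ell_s+\ell_s^*),$$
*where the $\ell_s$ are the creation operators on the full Fock space. With probability at least $1-1/d$, every eigenvalue of $X$ is within $Cd^{-1/4}(\log d)^{3/4}$ of the spectrum of $X_{\rm free}$, where $C$ is universal.*

We also use two standard facts.

- **(F1)** An independent-edge graph with $\max P_{ij}\le\rho$ and $n\rho\ge\log n$ satisfies $\|A-P\|=O_{\mathbb P}(\sqrt{n\rho})$ [13, Theorem 5.2].
- **(F2)** A binomial law of variance $v$ is within total variation distance $O(v^{-1/2})$ of the law obtained by rounding a normal variable with the same mean and variance [9, Theorem 7.1].

## 3. Results

### 3.1. Results for random graphs

Let $A$ be symmetric, with $A_{ij}\sim\text{Bernoulli}(P_{ij})$ independently for $i\le j$. Let $\mathcal P$ be the set of positive semidefinite $P\in[0,\rho]^{n\times n}$ of rank $d$ whose nonzero eigenvalues $\lambda_1(P)\le\dots\le\lambda_d(P)$ are at least $n\rho/L$. These are random dot product graphs, with no assumption on the gaps between signal eigenvalues. We take $d$ and $\rho$ as known and assume

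$$\rho\le\tfrac12,\qquad d\to\infty,\qquad L/d\to\infty,\qquad L^9\le n\rho^3.\tag{3.1}$$

Put $\sigma^2=\rho(1-\rho)$ and $\theta_k(P)=\lambda_k(P)/(\sigma\sqrt d)$.

The procedure first equalizes the noise variances. Let $\hat P$ be a best symmetric rank-$d$ approximation of $A$, clipped entrywise to $[0,\rho]$. For a symmetric array $\xi$ of independent standard normals, set

$$Z(P)_{ij}=\big\{(1+\delta_{ij})\sigma^2-P_{ij}(1-P_{ij})\big\}^{1/2}\xi_{ij}.$$

Let $z_1\le\dots\le z_d$ be the $d$ largest eigenvalues of $A+Z(\hat P)$. We remove their second-order bias (compare [11]) by setting

$$y_k=\frac{z_k-n\sigma^2/z_k}{\sigma\sqrt d}.\tag{3.2}$$

The lower bounds use block models with $d$ blocks of size $b=\lfloor n/d\rfloor$, any remaining vertices being isolated. Let $B_0$ have off-diagonal entries $q=\rho(1-4d/L)$ and diagonal entries $q'=\rho(1-2d/L)$. Let the columns of $O\in\mathbb R^{d\times(d-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. For symmetric $M$ of order $d-1$ with $\|M\|\le d$, let $P_M$ be the model with block probabilities

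$$B_M=B_0+b^{-1}\sqrt{(d-1)q(1-q)}\;OMO^\top.$$

We check in Section 5.4 that $P_M\in\mathcal P$ for large $d$.

**Theorem 3.1** (Optimal enclosures, graph version). *The intervals $\hat J_k(y)$ are valid for $\theta_k(P)$ over $\mathcal P$, simultaneously in $k$. Suppose $\theta(P)$ has a profile at $k$ with resolution interval $J$, and fix $\varepsilon>0$.*

*(a) With probability tending to one, $\hat J_k(y)\subset\theta_k(P)+J+[-\varepsilon,\varepsilon]$.*

*(b) Let $k<d$ and $x\in J$. There are two priors on $\mathcal P$, with deterministic normalized spectra $\vartheta$ and $\vartheta'$, whose graph laws have total variation distance $o(1)$. Here $\vartheta$ has the given profile and $\vartheta_k'-\vartheta_k\to x$.*

*(c) Let $k<d$ and $P=P_M$, where $M$ has deterministic spectrum, Haar distributed eigenvectors and $\|M\|\le d/2$. If $\theta(P)$ is regular at $k$, every valid enclosure $\tilde J$ satisfies $\theta_k(P)+J\subset\tilde J+[-\varepsilon,\varepsilon]$ with probability tending to one.*

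**Corollary 3.2** (Minimax error). *Let*
$$\Gamma_{k,d}=\sigma\big(k^{1/3}+(d-k)^{1/3}\big)^{3/2},$$
*and let $\hat\lambda_k$ be the midpoint of $\sigma\sqrt d\,\hat J_k(y)$. With probability tending to one, uniformly over $\mathcal P$,*

$$|\hat\lambda_k-\lambda_k(P)|\le\big(\tfrac12+o(1)\big)\Gamma_{k,d}\quad\text{for all }k.$$

*Conversely, for $k<d$ and fixed $c<\frac12$, every estimator $\tilde\lambda$ satisfies*

$$\liminf\ \sup_{P\in\mathcal P}\mathbb P\big[|\tilde\lambda-\lambda_k(P)|>c\,\Gamma_{k,d}\big]\ge\tfrac12.$$

**Remark 3.3.** Part (b) shows that no guarantee depending only on the profile improves on (a). Part (c) gives optimality at individual spectra of nearly homogeneous block models. A particular $P$ with many entries far below $\rho$ may admit shorter intervals. We claim no lower bound for the Perron eigenvalue, and we do not study the cost of computing (2.3).

### 3.2. Results for matrix perturbation theory

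Now observe $Y=M+W$, with $M$ an arbitrary symmetric $d\times d$ matrix. Other noise levels follow by scaling.

**Theorem 3.4** (Optimal enclosures, Gaussian version). *The intervals $\hat J_k(\lambda(Y))$ are valid for $\lambda_k(M)$, simultaneously in $k$. Suppose $\theta=\lambda(M)$ has a profile at $k$ with resolution interval $J$, and fix $\varepsilon>0$.*

*(a) With probability tending to one, $\hat J_k(\lambda(Y))\subset\theta_k+J+[-\varepsilon,\varepsilon]$.*

*(b) For each $x\in J$ there are ordered $\vartheta,\vartheta'$ such that $\vartheta$ has the given profile, $\vartheta'_k-\vartheta_k\to x$, and $\mathrm{TV}(Q_\vartheta,Q_{\vartheta'})\to0$.*

*(c) If $\theta$ is regular at $k$ and $M$ has Haar distributed eigenvectors, every valid enclosure $\tilde J$ satisfies $\theta_k+J\subset\tilde J+[-\varepsilon,\varepsilon]$ with probability tending to one.*

The lower bounds derive from a nonasymptotic inequality.

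**Theorem 3.5** (Variance inequality). *Let $F$ be bounded and measurable, let $t>0$, and put $\phi(\theta)=\mathbb EF(\lambda(D_\theta+\sqrt t\,W))$. At a point $\theta$ with distinct entries, let $g=\nabla\phi(\theta)$ and define the divided differences*

$$g[i_1,\dots,i_\ell]=\sum_{a=1}^\ell\frac{g_{i_a}}{\prod_{c\ne a}(\theta_{i_a}-\theta_{i_c})}.$$

*Then*

$$\operatorname{Var}F\big(\lambda(D_\theta+\sqrt t\,W)\big)\ \ge\ \sum_{\ell=1}^d\frac2\ell\Big(\frac td\Big)^{\ell}\sum_{i_1,\dots,i_\ell\ \mathrm{distinct}}g[i_1,\dots,i_\ell]^2.\tag{3.3}$$

The term $\ell=1$ is the Cramér–Rao bound. The higher terms force $g_i$ to depend smoothly on $\theta_i$, so a spectral statistic cannot respond to one eigenvalue without responding to its neighbors.

Call $\theta$, not necessarily ordered, *crowded* on a fixed compact interval $I$ if there are $\eta,\varepsilon_0>0$ such that, for all large $d$,

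$$\frac1d\sum_j\frac1{(u-\theta_j)^2+\eta^2}\ge1+\varepsilon_0\quad\text{for all }u\in I.\tag{3.4}$$

By monotone convergence and compactness, this holds whenever the empirical measure of $\theta$ converges vaguely to some $\mu$ with $\int(u-y)^{-2}d\mu(y)>1$ on $I$.

**Theorem 3.6** (Contiguity and masking). *Let $\theta$ be crowded on $I$.*

*(a) Suppose $\theta'$ differs from $\theta$ in $o(d)$ coordinates, whose old and new values lie in $I$. Then, for large $d$,*
$$\mathrm{KL}(Q_{\theta'}\|Q_\theta)+\mathrm{KL}(Q_\theta\|Q_{\theta'})\le C(\eta,\varepsilon_0)\,\|\theta-\theta'\|_1^2.$$
*In particular, the laws are mutually contiguous if boundedly many coordinates change.*

*(b) Suppose $|\theta_i-\theta_j|\ge\kappa/d$ for all $i\ne j$ and some fixed $\kappa>0$. If $\theta_k,x\in I$, there is $\theta'$ with*
$$\theta'_k=x,\qquad \max_{j\ne k}|\theta_j'-\theta_j|\to0,\qquad \mathrm{TV}(Q_\theta,Q_{\theta'})\to0.$$

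Taking $\theta=0$ and $I=[0,x]$ with $x<1$ in (a) recovers subcritical contiguity [14, 17].

### 3.3. Two illustrative examples

**Example 3.7** (Balanced block model). The model $P_0$ has an eigenvalue of multiplicity $d-1$. For fixed $k$ its profile is $(0,\delta_0)$, which is regular with $J=[-1,0]$. Every valid interval for the smallest signal eigenvalue must therefore extend $(1-o(1))\sigma\sqrt d$ below the truth. It need extend only $o(\sigma\sqrt d)$ above.

If instead $k/d\to w\in(0,1)$, then $J=\{0\}$. Exact multiplicity is thus an easy case for interior eigenvalues. ▲

**Example 3.8** (High rank spike model). Let $\theta$ have $k$ entries equal to $0$ and $d-k$ entries equal to $a>0$, with $k/d\to w\in(0,1)$. If $a\le\gamma(w)$, then $J=[0,a]$. Otherwise $J=[0,r]$, where $r$ is the smaller root in $(0,a)$ of
$$w/r^2+(1-w)/(a-r)^2=1.$$
For $w=\frac12$, the length grows to $2$ at $a=2$, jumps down to $1$, and then decreases to $1/\sqrt2$.

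For comparison, letting $a\to\infty$ shows that the plug-in estimator $\lambda_k(Y)$ can err by $2\sqrt w$. By symmetry it can also err by $2\sqrt{1-w}$. The larger of these exceeds the optimal error $\gamma(w)/2$ by a factor between $\sqrt2$ and $4$. ▲

## 4. Applications to graph inference

We observe independent graphs with parameters $P^{(1)},P^{(2)}\in\mathcal P$. We wish to detect a change in community strength while allowing the eigenvectors to drift. For $k<d$ and fixed $c>0$, consider

$$\mathbb H_0:\ \lambda(P^{(1)})=\lambda(P^{(2)})\quad\text{against}\quad\mathbb H_A:\ |\lambda_k(P^{(1)})-\lambda_k(P^{(2)})|\ge c\,\Gamma_{k,d}.$$

Compute (3.2) for each graph, and reject when $\|y^{(1)}-y^{(2)}\|_\infty>2\delta$.

**Proposition 4.1.** *If $c>1$, the worst-case type I and type II errors of this test tend to zero. If $c<1$, their sum is at least $1-o(1)$ for every test.*

The test requires only eigendecompositions and does not depend on $k$. It therefore attains the sharp threshold for all $k<d$ at once.

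## 5. Appendix

The proofs appear in order of logical dependence.

### 5.1. Proof of Theorem 3.5

Put $\tau=t/d$, $X=\sqrt t\,W$ and $\Phi(M)=\mathbb EF(\lambda(M+X))$. Then $\Phi$ is smooth and $\Phi(M)=\phi(\lambda(M))$. To an unoriented cycle $C$ on distinct vertices $i_1,\dots,i_\ell$, associate

$$X_C=\begin{cases}X_{i_1i_1},&\ell=1,\\ X_{i_1i_2}^2-\tau,&\ell=2,\\ X_{i_1i_2}X_{i_2i_3}\cdots X_{i_\ell i_1},&\ell\ge3.\end{cases}$$

These variables are centered and mutually orthogonal. Their variance is $2\tau^\ell$ for $\ell\le2$ and $\tau^\ell$ otherwise. We claim that

$$\mathbb E[FX_C]=2\tau^\ell g[i_1,\dots,i_\ell].\tag{5.1}$$

For $\ell=1$ this is Gaussian integration by parts.

For $\ell\ge3$, let $H(x)$ be the symmetric matrix with entries $x_1,\dots,x_\ell$ on the edges of $C$ and zeros elsewhere. Integration by parts gives
$$\mathbb E[FX_C]=\tau^\ell\,\partial_{x_1}\cdots\partial_{x_\ell}\Phi(D_\theta+H(x))\big|_{x=0}.$$
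The block of $D_\theta+H(x)$ indexed by $C$ has characteristic polynomial

$$\prod_a(z-\theta_{i_a})-2x_1\cdots x_\ell+r(z;x_1^2,\dots,x_\ell^2),\qquad r(z;0)=0.$$

Its roots are simple at $x=0$, so they are smooth functions of the $x_a^2$ and of $p=x_1\cdots x_\ell$. Only the term linear in $p$ contributes to the mixed derivative. The root at $\theta_{i_a}$ has $p$-derivative $2/\prod_{c\ne a}(\theta_{i_a}-\theta_{i_c})$, and (5.1) follows by the chain rule.

For $\ell=2$, apply the same argument to $\tau^2\partial_x^2$ and the polynomial $(z-\theta_{i_1})(z-\theta_{i_2})-x^2$.

A cycle corresponds to $\ell$ ordered tuples if $\ell\le2$ and to $2\ell$ otherwise. Bessel's inequality and (5.1) now give (3.3). ∎

### 5.2. Proof of Theorem 3.6

Let $N=\lceil\sqrt d\rceil$ and $p_j=\{(\theta_k-\theta_j)^2+\eta^2\}^{-1}$.

**Lemma 5.1.** *In the setting of Theorem 3.5, let $t\in[\frac12,1]$ and fix $\varepsilon>0$. Draw distinct indices $j_1,\dots,j_N\ne k$ so that, given the earlier draws, each index $j$ has probability at most $tp_j/((1+\varepsilon)d)$. For fixed $K\ge0$, let $\Pi_K$ be the polynomial of degree less than $K$ with value $g_{j_a}$ at $\theta_{j_a}$ for $a\le K$, where $\Pi_0=0$. Then*

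$$|g_k-\mathbb E\Pi_K(\theta_k)|\le(\beta_K+o(1))\sqrt{\operatorname{Var}F},\qquad\beta_K=\eta^{-1}\sum_{\ell>K}\sqrt\ell\,(1+\varepsilon)^{-\ell/2},$$

*where the $o(1)$ term depends only on $d$ and $\varepsilon$.*

*Proof.* Newton's interpolation formula reads

$$g_k-\Pi_K(\theta_k)=\sum_{\ell=K+1}^Ng[j_1,\dots,j_\ell]\prod_{a<\ell}(\theta_k-\theta_{j_a})+g[j_1,\dots,j_N,k]\prod_{a\le N}(\theta_k-\theta_{j_a}).$$

A given initial $\ell$-tuple has probability at most $(1+\varepsilon)^{-\ell}(t/d)^\ell\prod_{a\le\ell}p_{j_a}$. Moreover, $p_j(\theta_k-\theta_j)^2\le1$ and $p_j\le\eta^{-2}$.

By (3.3), the $\ell$th summand has second moment at most $\eta^{-2}\ell(1+\varepsilon)^{-\ell}\operatorname{Var}F$. The final term has second moment at most $d(N+1)(1+\varepsilon)^{-N}\operatorname{Var}F$. Summing square roots proves the lemma. ∎

Choose $\varepsilon>0$ and $t_0\in[\frac12,1)$ with $(1+\varepsilon)/t_0<1+\varepsilon_0/2$. The lemma applies for all $t\in[t_0,1]$ if each draw is proportional to $p_j$ within a pool of total weight at least $d(1+\varepsilon_0/2)$.

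#### 5.2.1. Part (a)

Consider a point on the segment from $\theta$ to $\theta'$, and a changed coordinate $k$. Draw without replacement from the unchanged coordinates. Only $o(d)$ indices are ever excluded, so (3.4) supplies enough weight. Lemma 5.1 with $K=0$ gives

$$|\partial_k\phi|\le C\sqrt{\operatorname{Var}F}\qquad\text{for }t\in[t_0,1].\tag{5.2}$$

By continuity this also holds at points with repeated entries.

We convert (5.2) into an entropy bound by the semigroup interpolation used for log-Harnack inequalities [18]. Let $\log F$ be bounded and continuous, and set

$$f_t(M)=\mathbb EF(\lambda(M+\sqrt{1-t}\,W)),\qquad\Psi(t,\vartheta)=\mathbb E\log f_t(D_\vartheta+\sqrt t\,W).$$

Let $v$ be the variance of $\log f_t(D_\vartheta+\sqrt t\,W)$. For $t<1$, the heat equation and the Gaussian Poincaré inequality give

$$\partial_t\Psi=-\frac12\,\mathbb E\sum_{i\le j}\operatorname{Var}(W_{ij})(\partial_{ij}\log f_t)^2\le-\frac v2.$$

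Move linearly from $(t_0,\theta)$ to $(1,\theta')$ in unit time. Since $\log f_t$ is a bounded function of the spectrum, (5.2) bounds the derivative of $\Psi$ along this path by

$$C\|\theta-\theta'\|_1\sqrt v-\frac{(1-t_0)v}2\le\frac{C^2\|\theta-\theta'\|_1^2}{2(1-t_0)}.$$

The final value of $\Psi$ is $\int\log F\,dQ_{\theta'}$. By Jensen's inequality its initial value is at most $\log\int F\,dQ_\theta$. The Donsker–Varadhan formula therefore bounds $\mathrm{KL}(Q_{\theta'}\|Q_\theta)$, and exchanging $\theta$ and $\theta'$ bounds the other divergence.

Contiguity follows from the inequality $Q'(S)\log(1/Q(S))\le\mathrm{KL}(Q'\|Q)+\log2$, valid for every event $S$. ∎

#### 5.2.2. Part (b)

Fix $K$ and take $t=1$. For constants $R,\zeta>0$, consider the box of vectors $\vartheta$ with $\vartheta_k\in I$ and $|\vartheta_j-\theta_j|\le\zeta/4$ for $j\ne k$.

Compute the weights $p_j$ at $\vartheta$, and draw without replacement from $\{j\ne k:\operatorname{dist}(\theta_j,I)\le R\}$. After each of the first $K$ draws $j_a$, also discard all $j$ with $|\theta_j-\theta_{j_a}|\le\zeta$. This discards at most $K(2\zeta d/\kappa+1)$ indices. For $R$ large and $\zeta$ small, the pool therefore retains enough weight throughout the box.

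The first $K$ nodes $\vartheta_{j_a}$ are bounded and $\zeta/2$-separated, so their Lagrange coefficients at $\vartheta_k$ are bounded. Each index occurs among them with probability $O(1/d)$. Hence

$$\mathbb E\Pi_K(\vartheta_k)=\sum_{j\ne k}c_j(\vartheta)g_j,\qquad|c_j|\le C_K/d,$$

where the $c_j$ are smooth and do not depend on $F$. The bound of Lemma 5.1 extends to the whole box by continuity.

Say $x\ge\theta_k$; otherwise reverse the signs. Starting from $\theta$, solve
$$\dot\vartheta_k=1,\qquad\dot\vartheta_j=-c_j(\vartheta)\quad(j\ne k)$$
until $\vartheta_k=x$, and call the endpoint $\theta'$. The other coordinates move by $O(1/d)$, so the solution stays in the box.

For every indicator $F$, the lemma gives $|\frac{d}{ds}\phi(\vartheta(s))|\le\beta_K+o(1)$. Thus $\mathrm{TV}(Q_\theta,Q_{\theta'})\le|I|\beta_K+o(1)$. Finally, let $K\to\infty$ sufficiently slowly. ∎

### 5.3. Proof of Theorem 3.4

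#### 5.3.1. Upper bound

We first need a form of exact separation [8] for real matrices with unbounded signal. The factorization used is in the spirit of Lehner [12].

**Lemma 5.2.** *Fix $\kappa\in(0,1)$. Suppose that $\theta$ is ordered, $\min_i|u-\theta_i|\ge\kappa$, and $\frac1d\sum_i(u-\theta_i)^{-2}\le1-\kappa$. Put $z=u+\frac1d\sum_i(u-\theta_i)^{-1}$. For $d\ge d_0(\kappa)$, each $m_i(\theta)-z$ has the sign of $\theta_i-u$ and absolute value at least $\kappa^3/20$.*

*Proof.* In the notation of Theorem 2.3, put $R=(u-D_\theta)^{-1}$ and $T=\sum_sA_s\otimes\ell_s$. Since $\ell_s^*\ell_{s'}=\delta_{ss'}$, every symmetric $B$ satisfies $T^*BT=\frac td\{(\operatorname{tr}B)I+B\}$. Hence $\|RT\|^2\le1-\kappa/2$ for large $d$. With $z_t=u+\frac td\operatorname{tr}R$, we also have

$$(1-T^*R)\,R^{-1}(1-RT)=z_t+\tfrac tdR-X_{\rm free}.$$

The left side has an inverse of norm at most $16/\kappa^3$. So $z_t$ is at distance at least $\kappa^3/16-1/(\kappa d)$ from the spectrum of $X_{\rm free}$. Theorem 2.3 and Gaussian concentration give
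$$|\mathbb E\lambda_i(D_\theta+\sqrt t\,W)-z_t|\ge\kappa^3/20\qquad\text{for all }t\in[0,1].$$
The difference is continuous in $t$, so it keeps the sign it has at $t=0$. ∎

**Lemma 5.3.** *Let $\theta,\theta'$ be ordered, with $\|m(\theta)-m(\theta')\|_\infty\to0$. If $\theta$ has a profile at $k$, every limit point $x$ of $\theta'_k-\theta_k$ lies in $J$.*

*Proof.* Eventually $\|\theta-\theta'\|_\infty\le5$, so $x$ is finite. By translation and reflection, assume $\theta_k=0$ and $x>0$. Pass to a subsequence along which $\theta_k'\to x$, $k/d\to w$, and both empirical measures converge on $[-\infty,\infty]$. The two limits have the same atoms at $\pm\infty$. Call their restrictions to $\mathbb R$ $\mu$ and $\mu'$.

*Step 1: $\mu=\mu'$.* For $\Im z>0$, let $R=(z-D_\theta-W)^{-1}$ and $G_d(z)=\mathbb E\frac1d\operatorname{tr}R$. Integration by parts gives $\mathbb E[WR]=\frac1d\mathbb E[(\operatorname{tr}R)R+R^2]$. The Poincaré inequality gives $\operatorname{Var}(\frac1d\operatorname{tr}R)=O(d^{-2})$. So, in norm and uniformly in $\theta$,
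$$(z-G_d-D_\theta)\,\mathbb ER=I+O(1/d).$$
Every subsequential analytic limit $G$ of $G_d$ therefore satisfies Pastur's equation [16],

$$G(z)=\int\frac{d\mu(y)}{z-G(z)-y}.$$

By (2.1) and the hypothesis, the same $G$ arises from $\theta'$. The map $z\mapsto z-G(z)$ is nonconstant, hence open. The Stieltjes transforms of $\mu$ and $\mu'$ thus agree on an open set, and $\mu=\mu'$.

*Step 2: $\mu_+([0,x))=0$.* Let $y\in(0,x)$ be a continuity point of $\mu$. The proportion of entries of $\theta$ that are at most $y$ tends to $w+\mu_+([0,y])$. For $\theta'$ this proportion is eventually at most $k/d$. The limits agree by Step 1, which proves the claim. It also follows that only $o(d)$ indices $i<k$ have $\theta_i'>y$.

*Step 3: $h\ge1$ on $(0,x)$.* Suppose $h(u)<1$, and choose $0<y<u<y'<x$. Form $\vartheta\ge\theta$ by replacing $\theta_i$ with $\max(\theta_i,y')$ for $i>k$. Form $\vartheta'\le\theta'$ by replacing $\theta_i'$ with $\min(\theta_i',y)$ for $i<k$.

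By Step 2, both empirical measures still converge vaguely to $\mu$. Neither vector has entries in $(y,y')$, and $\vartheta_k<u<\vartheta_k'$. Lemma 5.2 applies to both, with values of $z$ that differ by $o(1)$. So for some fixed $c>0$,
$$m_k(\theta')-m_k(\theta)\ge m_k(\vartheta')-m_k(\vartheta)\ge c,$$
contradicting the hypothesis. ∎

By (2.1), the event $\|\lambda(Y)-m(\theta)\|_\infty\le\delta$ has probability tending to one, uniformly in $M$. On this event every $\hat J_k$ contains $\theta_k$. Moreover, every candidate $\theta'$ in (2.3) satisfies $\|m(\theta')-m(\theta)\|_\infty\le2\delta$, so Lemma 5.3 proves (a).

#### 5.3.2. Lower bounds

By translation and reflection, take $\theta_k=0$ and $x>0$ in $J$. Then $h\ge1$ on $[0,x]$, using monotone and dominated convergence at the endpoints.

For (b), first replace $\theta_i$ by $\max(\theta_i,x)$ for $i>k$. This preserves the profile. Fix $s\in(0,1)$. As $\kappa\downarrow0$, the continuous functions

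$$u\mapsto\int\frac{d\mu(y)}{(|u-y|+\kappa)^2+\kappa^2}$$

increase to $h$. By compactness, for some $\kappa\in(0,1-s)$ this function exceeds $s^2$ on $[0,x]$.

The vector $\vartheta_i=s(\theta_i+\kappa(i-k)/d)$ is then crowded on $[0,sx]$ with $\eta=s\kappa$, and its entries are at least $s\kappa/d$ apart. Theorem 3.6(b) moves $\vartheta_k$ from $0$ to $sx$ at total variation cost $o(1)$. The $k$th smallest entry of the resulting vector is $sx+o(1)$. Letting $s\uparrow1$ sufficiently slowly proves (b).

For (c), let $x$ be interior to $J$, and form $\theta'$ by replacing $\theta_i$ with $\max(\theta_i,x)$ for $i\ge k$. By regularity, boundedly many coordinates change and $\theta$ is crowded on $[0,x]$.

A valid enclosure contains $x=\theta_k'$ with probability tending to one under the Haar-rotated $\theta'$. By Theorem 3.6(a), it does so under the Haar-rotated $\theta$ as well, where it also contains $0$. Taking $x$ near the endpoints of $J$ completes the proof. ∎

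### 5.4. Proof of Theorem 3.1

#### 5.4.1. Upper bound

By the argument of Section 5.3.1, it suffices to prove that, uniformly over $\mathcal P$,

$$\mathbb P\big[\|y-m(\theta(P))\|_\infty\le\delta\big]\to1.\tag{5.3}$$

All estimates below are uniform. Write $P=V\Lambda V^\top$, where $V$ has $d$ orthonormal columns. Since $V=PV\Lambda^{-1}$, each row of $V$ has length at most $L/\sqrt n$. Put
$$E=A-P+Z(P),\qquad\Delta=Z(\hat P)-Z(P),\qquad\hat E=E+\Delta.$$
The entries $E_{ij}$, $i\le j$, are independent and centered, with variance $(1+\delta_{ij})\sigma^2$. Their third and fourth absolute moments are $O(\rho)$.

*Step 1: estimated variances.* Given $A$, the entries of $\Delta$ are independent centered normals with variance at most $|\hat P_{ij}-P_{ij}|\le\rho$. By (F1) and the usual net bound for Gaussian matrices, $\|E\|+\|\Delta\|=O_{\mathbb P}(\sqrt{n\rho})$.

Also $\|\hat P-P\|_F\le\sqrt{8d}\,\|A-P\|$, so $\sum_{i,j}|\hat P_{ij}-P_{ij}|=O_{\mathbb P}(n\sqrt{dn\rho})$. Conditional second moments and (3.1) yield

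$$\|\Delta V\|_F^2=O_{\mathbb P}\big(L^2\sqrt{dn\rho}\big),\qquad\|V^\top\Delta V\|_F^2=O_{\mathbb P}\big(L^4\sqrt{d\rho/n}\big)=O_{\mathbb P}(\rho^2).\tag{5.4}$$

*Step 2: reduction to the cluster.* Complete $V$ to an orthogonal matrix $[V,V_\perp]$. Set $S=V_\perp^\top\hat EV$ and $H=V_\perp^\top\hat EV_\perp$. With probability tending to one, every $z_k\ge n\rho/(2L)\ge2\|\hat E\|$. Taking the Schur complement of $H-z_k$ and comparing inertia gives

$$z_k=\lambda_k\big(\Lambda+V^\top\hat EV+S^\top(z_k-H)^{-1}S\big).\tag{5.5}$$

For unit vectors $v,v'$, the variable $v^\top E^2v'=\sum_{i,j,l}v_iv_l'E_{ij}E_{jl}$ has mean $(n+1)\sigma^2\langle v,v'\rangle$ and variance $O(n\rho)$. To see the latter, note that the terms with $i=l$ form a sum of independent squares, with variance $O(n\rho)$. The other terms are orthogonal apart from the exchange of $i$ and $l$, and contribute $O(n\rho^2)$.

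Now $S^\top S=V^\top\hat E^2V-(V^\top\hat EV)^2$ and $\|V^\top EV\|_F^2=O_{\mathbb P}(d^2\rho)$. Together with (5.4), this gives

$$\|S^\top S-n\sigma^2I\|=O_{\mathbb P}\Big(\sqrt{n\rho}\,\big\{d+L(dn\rho)^{1/4}\big\}\Big).$$

Replacing $(z_k-H)^{-1}$ by $z_k^{-1}$ in (5.5) costs at most $2\|\hat E\|^3/z_k^2$. By Weyl's inequality and (3.1),

$$\max_k\Big|z_k-\frac{n\sigma^2}{z_k}-\lambda_k(\Lambda+V^\top EV)\Big|=O_{\mathbb P}\Big(\rho+\frac{L^2}{\sqrt{n\rho}}+\Big(\frac{L^8d}{n\rho}\Big)^{1/4}\Big)=O_{\mathbb P}(\sigma).\tag{5.6}$$

*Step 3: Gaussian replacement.* Write $X=V^\top EV/\sigma=\sum_{i\le j}(E_{ij}/\sigma)K_{ij}$, where the $K_{ij}$ are deterministic and $\|K_{ij}\|_F\le2L^2/n$. With $W'$ an independent copy of $W$ and $\theta=\theta(P)$, define

$$\psi(X)=\mathbb P\Big[\big\|\lambda\big(D_\theta+(X+W')/\sqrt d\big)-m(\theta)\big\|_\infty>\delta/2\ \Big|\ X\Big].$$

This is a Gaussian convolution of an indicator, so its third derivative in a direction $K$ is $O(d^{3/2}\|K\|_F^3)$. Replace the $E_{ij}$ one at a time by normals of the same variance, as in Lindeberg's method. The total change in $\mathbb E\psi(X)$ is $O(d^{3/2}L^6/(n\sqrt\rho))=o(1)$.

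After replacement, $X/\sqrt d$ has the law of $W$. Then $\mathbb E\psi\to0$ by (2.1), because $\|W'\|/\sqrt d=o_{\mathbb P}(\delta)$. Finally, (5.6) shows that $y$ is within $O_{\mathbb P}(d^{-1/2})$ of $\lambda(D_\theta+(X+W')/\sqrt d)$ in maximum norm. This proves (5.3).

#### 5.4.2. Lower bounds

The entries of $B_M-B_0$ are at most $d^{3/2}\sqrt\rho/b=o(\rho d/L)$ in absolute value. The nonzero eigenvalues of $P_M$ are
$$b(q'-q)+\sqrt{(d-1)q(1-q)}\,\lambda_i(M),\qquad i<d,$$
together with the larger value $b(q'-q)+bdq$. Since $b(q'-q)\sim2n\rho/L$, we have $P_M\in\mathcal P$. The first $d-1$ entries of $\theta(P_M)$ are a known affine image of $\lambda(M)$, with slope $1+o(1)$.

We now simulate the graph from $M+W$, in dimension $d-1$, without knowing $M$. Append an independent Gaussian row and column, rotate by $[O,\mathbf 1/\sqrt d]$, rescale, and add $B_0$. This produces independent variables
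$$\tilde B_{ac}\sim N\big((B_M)_{ac},\,(1+\delta_{ac})q(1-q)/b^2\big),\qquad a\le c.$$

Multiply each by the number of possible edges between its blocks, which is $b^2$ off the diagonal and $b(b+1)/2$ on it. On the diagonal, add independent noise to raise the factor $q(1-q)$ in the variance to $q'(1-q')$. Each variable now has the mean of the corresponding binomial edge count, and the same variance up to relative error $O(d^{3/2}/(b\sqrt\rho))$.

Round each variable to the nearest feasible count, and place that many edges uniformly at random. Two normals with equal means have total variation distance bounded by a constant times their relative variance difference. By (F2), the simulated graph is therefore within total variation distance
$$O\big(d^{9/2}/(n\sqrt\rho)\big)=o(1)$$
of the graph with parameter $P_M$, uniformly in $\|M\|\le d$.

For (b), center $\theta(P)$ at its $k$th entry, delete its last entry, and clip to $[-d/2,d/2]$. The profile is unchanged. The construction in Section 5.3.2 then yields two spectra in $[-d,d]$. Give them Haar eigenvectors and apply the simulation.

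For (c), composing a valid graph enclosure with the simulation gives a Gaussian enclosure that is valid on $\{\|M\|\le d\}$. The proof of Theorem 3.4(c) uses validity only there. ∎

### 5.5. Proofs of Corollary 3.2 and Proposition 4.1

Lemma 5.3 and (2.2), applied along subsequences, show that uniformly in $k$ and in ordered $\theta,\theta'$,

$$\|m(\theta)-m(\theta')\|_\infty\le4\delta\quad\Longrightarrow\quad|\theta_k-\theta_k'|\le\gamma(k/d)+o(1).\tag{5.7}$$

Thus $\hat J_k$ has length at most $\gamma(k/d)+o(1)$. Since $\Gamma_{k,d}=\sigma\sqrt d\,\gamma(k/d)$ and $\gamma\ge1$, validity gives the upper bound in the corollary.

For the test, work on the event in (5.3) for both graphs. Under $\mathbb H_0$ the test accepts. Under $\mathbb H_A$ with $c>1$, acceptance would contradict (5.7).

For the lower bounds, pass to a subsequence with $k/d\to w\in[0,1]$. The profile $(w\delta_0,(1-w)\delta_{\gamma(w)})$ is realized by matrices $P_M$, and its resolution interval contains $\gamma(w)$. Theorem 3.1(b) gives two priors whose graph laws have total variation distance $o(1)$ and whose $k$th eigenvalues differ by $(1+o(1))\Gamma_{k,d}$.

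For $c<\frac12$, no number is within $c\,\Gamma_{k,d}$ of both values. The two error probabilities therefore sum to at least $1-o(1)$, which proves the corollary.

For the proposition, draw $P^{(1)}$ from the first prior, and draw $P^{(2)}$ independently from either the first or the second. When $c<1$, these choices are supported on $\mathbb H_0$ and $\mathbb H_A$ respectively. The resulting laws of the data have total variation distance $o(1)$. ∎
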